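\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ac}{\operatorname{aconv}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Dr}{D_{\mathrm{rand}}}
\newcommand{\Dd}{D_{\mathrm{det}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{FedEscort: The Price of Preserving Rare-Label Influence Without Label Reports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buffered asynchronous federated learning can protect rare labels by giving more weight to the clients that hold them. FedRAW does so with label histograms collected before training, and its authors leave open how to proceed when clients and labels come and go. We determine what label reports are worth. In our model at most $m$ labels are active at once, and the server sees only unknown linear images of the histograms. Its \emph{dilution} is the worst ratio between the largest share a label has had at any client and its share in the aggregate. With reports, or with an unbounded buffer, the optimal dilution is $m$. With no reports and a buffer of polynomial size $K\ge m^3$, we prove that it is $m^{\Theta(\log m)}$ for randomized servers and $\exp(m^{1-o(1)})$ for deterministic ones. For a wide range of horizons $n$, the optimal exponent of $m$ is $(\frac12+o(1))\log_2\log_K n$ with randomization and $\Theta(\log_K n)$ without it. The randomized bounds are attained by FedEscort, a new buffer rule that needs exponentially fewer lossy compressions than merge-and-reduce. The same proofs give the optimal distortion of a one-pass convex-hull summary that retains polynomially many input points.
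\end{abstract}

\noindent\textbf{\textit{Impact Statement}}---Label reports can be private or false, and they do not exist for subgroups that nobody has annotated. This work shows how much protection a bounded buffer can give such groups without being told who holds them. Every deterministic rule for evicting and averaging updates can dilute some label almost exponentially, and a randomized rule reduces the dilution to quasi-polynomial.

\section{Introduction}

An asynchronous federated server builds its model from a small buffer of client updates. A label that is poorly represented in this buffer has little effect on training, however many examples of it the federation holds. Bajpai, Saxena, Lalanda and Vega~\cite{fedraw} showed that rare labels can be lost in this way while global accuracy hardly moves, and called the effect \textbf{silent rarity failure}.

Their method, FedRAW, keeps one slot per client and weights the slots by rarity scores. It stores $K$ updates, whereas a caching method such as CA2FL~\cite{ca2fl} stores one for every client. In exchange, every client must report its label histogram in advance. Several of the difficulties discussed in~\cite{fedraw} come from this report: it makes initialization synchronous, it misses labels that appear later, it raises privacy concerns, and it can be falsified.

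The report may seem unnecessary. Under label skew, a client's gradient is a mixture of per-label gradients, so the geometry of the updates shows which clients are unusual. A server that keeps every update can indeed match the worst-case guarantee of a server that knows every histogram. A bounded buffer, however, must evict a client before it learns which directions in this geometry are labels.

We therefore ask: \textit{how much influence can a bounded buffer guarantee to every label, when nobody tells it which clients hold which labels?} With $m$ labels active at once and polynomially many slots, the answer is a fraction $m^{-\Theta(\log m)}$ of the label's largest share at any client. Our contributions are:
\begin{itemize}
\item We give a buffer rule, FedEscort, that attains this guarantee with $O(m^2\log m)$ slots, for any number and order of arrivals. Its main step replaces a changing set of $S$ clients by $O(m\sqrt S)$ clients and loses a factor $O(\sqrt m)$, however long the set keeps changing.
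\item We prove a matching lower bound. It holds for servers with unlimited computation and side memory, whose slots may contain arbitrary nonnegative mixtures of updates. For deterministic servers the bound becomes $2^{\Omega(m/\log K)}$, against an upper bound of $2^{O(m)}$.
\item We deduce that no one-pass algorithm retaining $\mathrm{poly}(d)$ input points can approximate the symmetric convex hull of every stream in $\mathbb{R}^d$ within $\mathrm{poly}(d)$ by the hull of those points. The optimal factor is $d^{\Theta(\log d)}$.
\end{itemize}

\section{Related Work}

\subsection{Buffers and Label-Aware Aggregation}
FedBuff~\cite{fedbuff} and FedFa~\cite{fedfa} aggregate recent arrivals without regard to labels. FedRAW~\cite{fedraw} and FedPALS~\cite{fedpals} compute weights from known histograms. FedSteer~\cite{fedsteer} selects a core set of clients from the geometry of their gradients, after collecting a gradient from every client. These works do not bound what a server can achieve when it has neither reports nor the ability to recall evicted clients.

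\subsection{Spanning Subsets}
Our two offline tools are known. They are the barycentric spanner of Awerbuch and Kleinberg~\cite{ak} and the volumetric spanner of Hazan and Karnin~\cite{hk}, which we obtain by determinant maximization as in~\cite{bmv}. Indyk et al.~\cite{imor} study one round of composition for such subsets. Repeated composition by merge-and-reduce~\cite{bs,ahv} handles a stream of length $n$, with a loss at each of $\Theta(\log_K n)$ levels.

\subsection{Streaming Convex Hulls}
Chan~\cite{chan} gave summaries whose size does not depend on $n$, treating the dimension as a constant. Section~\ref{sec:elim} uses his idea of replacing a pivot only when it grows by a constant factor. In high dimension, Woodruff and Yasuda~\cite{wy} and Makarychev, Manoj and Ovsiankin~\cite{mmo} obtain polynomial bounds that also depend on the bit length or the logarithm of a condition number. Cohen-Addad, Woodruff and Zhou~\cite{cwz} reduce the depth of merge-and-reduce for clustering by first shortening the stream, which again uses bounded precision. Lower bounds from nearly orthogonal vectors~\cite{as,wy} give distortion polynomial in the dimension, and~\cite{mmo} gives a lower bound for monotone ellipsoid algorithms. Our construction makes the loss from nearly orthogonal vectors compound over many levels.

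\subsection{Random Sampling}
Clarkson's algorithm for linear programming~\cite{clarkson} reduces $S$ constraints to about $d\sqrt S$ by sampling and then collecting the violated constraints. We use the same counting argument; see also~\cite{gw}. A buffer cannot go back to collect anything, and the escorts of Section~\ref{sec:escort} replace that step.

\begin{table}[t]
\centering
\caption{Optimal dilution, in the ranges of Theorem~\ref{thm:opt}.}
\label{tab:pos}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
Server & Slots & Moderate $n$ & $n=\infty$\\
\midrule
With label reports & $m$ & $m$ & $m$\\
No reports, full cache & $n$ & $m$ & $m$\\
No reports, deterministic & $\mathrm{poly}(m)$ & $m^{\Theta(\log_K n)}$ & $\exp(m^{1-o(1)})$\\
No reports, randomized & $\mathrm{poly}(m)$ & $m^{\Theta(\log\log_K n)}$ & $m^{\Theta(\log m)}$\\
\bottomrule
\end{tabular}
\end{table}

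In Table~\ref{tab:pos}, the first two rows and the upper bound $m^{O(\log_K n)}$ come from standard tools. To our knowledge, the remaining bounds are new.

\section{FedEscort: Buffering Without Label Reports}

FedEscort has one mechanism that decides which updates remain in the buffer and another that weights them. We first state what they must achieve.

\subsection{Setting}
Updates arrive one per step, for at most $n\le\infty$ steps, and we name each by its arrival step. Arrival $i$ has label frequencies $A_{il}\ge0$ with $\sum_lA_{il}=1$. Each label is \emph{active} during an interval of steps, and $A_{il}=0$ unless $l$ is active at step $i$. At most $m$ labels are active at once. Labels may thus enter late and may \emph{retire}, for instance once they have been learned. A fixed set of $m$ labels is a special case.

The server never sees $A$. At step $t$ it sees the \emph{signatures}
\begin{equation}
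z_i(t)=\sum_{l\text{ active at }t}A_{il}\,g_l(t),\qquad i\le t.
\end{equation}
The vectors $g_l(t)$ of the active labels are linearly independent, and otherwise arbitrary and unknown. A client's gradient has this form when $g_l(t)$ is the gradient of the loss on label $l$ and retired labels contribute no gradient. The instance is fixed before the server tosses any coins.

The server has $K$ slots. A slot holds a nonnegative combination of updates, described by a vector $\mu\in\mathbb{R}_+^t$. At each step, every new slot must be a nonnegative combination of the old slots and the new arrival. The server then outputs a probability vector $w(t)$ that is a nonnegative combination of its slots. Sliding windows, deduplication, reweighting and running averages all fit this description. As in~\cite{fedraw}, we count stored updates and do not count bookkeeping.

The \emph{influence} and the \emph{peak} of label $l$ are
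\begin{equation}
I_l(t)=\sum_{i\le t}w_i(t)A_{il},\qquad P_l(t)=\max_{i\le t}A_{il}.
\end{equation}
The peak is the most influence that any weighting could give to $l$. A server has \emph{dilution} $D$ if, for every instance and every step $t$, with probability at least $1/2$,
\begin{equation}
I_l(t)\ge P_l(t)/D\quad\text{for all active labels }l.
\end{equation}
Write $\Dr$ and $\Dd$ for the infimum of $D$ over randomized and deterministic servers, given $m$, $K$ and $n$.

This is the label-level form of the influence studied in~\cite{fedraw}. If client losses are $F_i=\sum_lA_{il}f_l$ with $f_l\ge0$, then any model with $\sum_iw_iF_i\le\varepsilon$ has $f_l\le D\varepsilon/P_l$. The bound does not depend on how few clients hold $l$.

\subsection{Escorted Sampling}
\label{sec:escort}
Put $d=m+1$ and $\lambda=\sqrt{2d}$. Proposition~\ref{prop:embed} below assigns to each arrival a fixed point $p_i\in\mathbb{R}^d$. For a set $U$ of arrivals and $y\in\mathbb{R}^d$, define
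\begin{align*}
\ac(U)&=\Big\{\sum_{i\in U}c_ip_i:\ \sum_i|c_i|\le1\Big\},\\
N_y(U)&=\max_{i\in U}|\langle y,p_i\rangle|,\qquad N_y(\emptyset)=0.
\end{align*}
We say that $U$ \emph{covers} $i$ if $p_i\in\lambda\ac(U)$. In that case $N_y(U)\ge|\langle y,p_i\rangle|/\lambda$ for every $y$. Any point of $\ac(U)$ lies in $\ac(U')$ for some $U'\subseteq U$ with $|U'|\le d$: take a basic optimal solution of the linear program minimizing $\sum_i|c_i|$.

A \emph{retention rule} chooses, after seeing $p_1,\dots,p_t$, a set $V_t\subseteq V_{t-1}\cup\{t\}$, starting from $V_0=\emptyset$. It has \emph{width} $S$ if always $|V_t|\le S$. It has \emph{distortion} $\Lambda$ if, for every stream and every $t$ and $y$,
\begin{equation}
\Pr\big[N_y(V_t)\ge N_y([t])/\Lambda\big]\ge1/2.
\end{equation}

Given a rule $V$ of integer width $S$ and $\delta\in(0,1)$, its \emph{escorted sample} $V'$ is defined as follows. Let $r=\lceil d\sqrt{2S/\delta}\,\rceil$. If $r\ge S$, take $V'=V$. Otherwise:
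\begin{enumerate}
\item \emph{Positions.} An arrival that enters $V$ takes the smallest position in $[S]$ not held by another current member. It keeps this position until it leaves.
\item \emph{Sample.} Choose $r$ of the $S$ positions uniformly at random, once and for all. Let $R_t$ be their occupants at step $t$.
\item \emph{Exposure.} Call $i\in V_t$ \emph{exposed} if the probability that $R_t$ fails to cover $i$ exceeds $\delta$. This property does not depend on which positions were actually chosen.
\item \emph{Escorts.} If $i$ is exposed on arrival, its \emph{escort} is $\{i\}$. If it becomes exposed at a later step $t$, its escort is a set of at most $d$ members of $R_{t-1}$ that covers it, or is empty if there is none. The escort is released when $i$ leaves $V$ or ceases to be exposed.
\end{enumerate}
The set $V'_t$ is the union of $R_t$ and all current escorts.

A client may have been evicted long before it turns out to be unusual. One step before it becomes exposed, however, the sample probably still covers it. The rule keeps the covering clients from that moment on, even if $V$ itself drops them.

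\subsection{Label-Blind Weighted Aggregation}
Given a set $B$ of buffered arrivals, the server picks from their signatures a basis of their span with maximum volume. It averages the corresponding updates uniformly.

Algorithm~\ref{alg:main} applies escorted sampling $h$ times and then this weighting. Its starting rule $V^0$ has width $S_0=\min\{n,2^{26d^2}\}$. That rule keeps all arrivals if $n\le2^{26d^2}$, and otherwise is the rule of Proposition~\ref{prop:free}(b). The intermediate sets are only lists of indices. Updates are stored for the last set alone.

\begin{algorithm}[t]
\caption{\textit{FedEscort}-Server}
\label{alg:main}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE Label bound $m$; horizon $n$; rounds $h$; copies $J$
\FOR{each arrival $t$}
\STATE Compute $p_t$ by Proposition~\ref{prop:embed}, with $\eta=1/(8\lambda^h)$
\STATE Update the starting set $V^0_t$
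\FOR{each of $J$ independent copies, and $j=1,\dots,h$}
\STATE Update $V^j_t$, the escorted sample of $V^{j-1}$ with parameter $\delta_j=2^{j-h-2}$ and its own coins
\ENDFOR
\STATE Let $B$ consist of $t$ and the sets $V^h_t$ of all copies
\STATE Discard the updates outside $B$
\STATE Average over a maximum-volume basis in $B$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We show that influence reduces to buffer presence, that presence reduces to a question about points, and that escorted sampling answers this question.

\subsection{Influence from Buffer Presence}

\begin{proposition}[Effect of label-blind weighting]
\label{prop:weight}
Averaging over a maximum-volume basis in $B$ gives $I_l(t)\ge\frac1m\max_{i\in B}A_{il}$ for every active label $l$.
\end{proposition}

The basis $B'$ has at most $m$ elements. By Cramer's rule and maximality, each $i\in B$ has $z_i=\sum_{j\in B'}c_jz_j$ with $|c_j|\le1$. Since the $g_l$ are independent, $A_{il}=\sum_jc_jA_{jl}\le\sum_{j\in B'}A_{jl}$. $\square$

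A full cache therefore has dilution $m$. So does a server with reports and $m$ slots, which can keep the best holder of each active label. No server does better: after $m$ arrivals with one distinct label each, every peak is $1$ and the influences sum to $1$.

\subsection{From Changing Labels to Fixed Points}

Let $W_t\subseteq\mathbb{R}^t$ be the span of the columns $(A_{il})_{i\le t}$ of the active labels. It has dimension at most $m$. The server knows it, because it is the orthogonal complement of the linear relations among $z_1(t),\dots,z_t(t)$. A new label vanishes on all earlier arrivals, so deleting the last coordinate maps $W_t$ into $W_{t-1}$.

\begin{proposition}[Reduction to points]
\label{prop:embed}
\textup{(a)} For any $\eta>0$, the server can choose $p_t\in\mathbb{R}^d$ deterministically at step $t$ so that, for all $t$ and $x\in W_t$, some $y\in\mathbb{R}^d$ satisfies
\[
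|\langle y,p_i\rangle-x_i|\le\eta\|x\|_\infty\quad\text{for all }i\le t.
\]
\textup{(b)} A retention rule of width $S$ and distortion $\Lambda\ge1$ yields a server with $1+JS$ slots. At any fixed step, with probability at least $1-m2^{-J}$, all active labels have $I_l\ge P_l/(2m\Lambda)$. For a deterministic rule this holds surely with $J=1$.
\end{proposition}

For (a), we maintain a linear map $T_t:W_t\to\mathbb{R}^d$, with $T_0=0$, and take $y=T_tx$. Since $d>m$, some unit vector $u$ is orthogonal to $T_{t-1}W_{t-1}$. Choose $H\ge1$ with $H\ge2^t\eta^{-1}\|p_i\|$ for all $i<t$, and set
\[
p_t=Hu,\qquad T_tx=T_{t-1}(x_1,\dots,x_{t-1})+x_tu/H.
\]
Then $\langle T_tx,p_t\rangle=x_t$. The added term changes the inner product with each earlier point by at most $2^{-t}\eta\|x\|_\infty$. These errors sum to at most $\eta\|x\|_\infty$.

For (b), take $\eta=1/(4\Lambda)$. Let $B$ contain the newest arrival and the sets of $J$ independent copies of the rule. Apply (a) to the column of an active label $l$. The resulting $y$ does not depend on the coins. With probability at least $1-2^{-J}$ we have $N_y(B)\ge(1-\eta)P_l/\Lambda$, and then
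\[
\max_{i\in B}A_{il}\ge\Big(\frac{1-\eta}{\Lambda}-\eta\Big)P_l\ge\frac{P_l}{2\Lambda}.
\]
A union bound and Proposition~\ref{prop:weight} finish the proof. $\square$

\subsection{Buffer Presence under Escorted Sampling}

\begin{proposition}[Cores; cf.~\cite{hk,bmv}]
\label{prop:core}
Every finite set $U$ has a subset of at most $2d$ elements, called a core, that covers all of $U$.
\end{proposition}

Assume $|U|>2d$ and work in the span of the points, which we may assume nonzero. Choose $C\subseteq U$ of size $2d$ maximizing the determinant of $M_C=\sum_{j\in C}p_jp_j^\top$. Fix $i\in U\setminus C$, and for $j\in C\cup\{i\}$ let $\tau_j=p_j^\top M_{C\cup\{i\}}^{-1}p_j$. These $2d+1$ numbers sum to at most $d$. Deleting $j$ multiplies the determinant by $1-\tau_j$, so by maximality $\tau_i$ is the smallest, and $\tau_i<1/2$. The Sherman--Morrison formula gives $p_i^\top M_C^{-1}p_i=\tau_i/(1-\tau_i)<1$. The coefficients $c_j=p_j^\top M_C^{-1}p_i$ therefore satisfy $\sum_{j\in C}c_jp_j=p_i$ and $\|c\|_2<1$. Hence $\|c\|_1\le\lambda$. $\square$

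\begin{proposition}[Effect of escorts]
\label{prop:escort}
Let $V$ be a deterministic retention rule of width $S$. Its escorted sample $V'$ is a retention rule of width $4d\sqrt{S/\delta}$. For every $t$ and $i\in V_t$, the set $V'_t$ covers $i$ with probability at least $1-\delta$.
\end{proposition}

The case $r\ge S$ is immediate, so let $r<S$.

\textit{No arrival is recalled.} Members keep their positions, so $R_t\subseteq R_{t-1}\cup\{t\}$. New escorts also lie in $R_{t-1}\cup\{t\}$. Thus $V'_t\subseteq V'_{t-1}\cup\{t\}$.

\textit{Width.} Fix $t$, and draw one extra position uniformly from the $S-r$ unsampled ones. Given the set of all $r+1$ positions, the extra one is uniform among them. Fix a core of their occupants. The extra position can hold a member not covered by $R_t$ only if that member is in the core, which has probability at most $2d/(r+1)$. So the expected number of uncovered members of $V_t$ is at most
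\[
(S-r)\,\frac{2d}{r+1}\le\frac{2dS}{r}.
\]
Each exposed member contributes more than $\delta$ to this expectation. There are thus at most $2dS/(r\delta)$ of them, and
\[
|V'_t|\le r+\frac{2d^2S}{r\delta}\le2d\sqrt{2S/\delta}+1\le4d\sqrt{S/\delta}.
\]

\textit{Coverage.} If $i$ is not exposed at $t$, the claim holds by definition. Otherwise let $t'\le t$ be the start of its current period of exposure. This step does not depend on the sample. If $t'=i$, then $i$ is its own escort. If $t'>i$, then $i$ belonged to $V_{t'-1}$ and was not exposed there. With probability at least $1-\delta$ it was covered by $R_{t'-1}$, and then its escort covers it at step $t$. $\square$

The coverage argument uses the sample at one predetermined step. This is why no union bound over time is needed.

\subsection{Optimal Dilution}

For unbounded streams we need a starting rule of bounded width. The width may be very large, since each round takes its square root. The proof of the next statement is in Section~\ref{sec:elim}.

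\begin{proposition}[Rules for unbounded streams]
\label{prop:free}
For $d\ge2$ there are deterministic retention rules with
\textup{(a)} width $d^2$ and distortion $1600^d$, and
\textup{(b)} width $2^{26d^2}$ and distortion $2$.
\end{proposition}

\begin{theorem}[Guarantee of FedEscort]
\label{thm:alg}
Algorithm~\ref{alg:main} uses at most $1+128Jd^2S_0^{2^{-h}}$ slots. At any fixed step, with probability at least $1-m2^{-J}$, every active label has
\begin{equation}
I_l(t)\ge\frac{P_l(t)}{4m\,(2d)^{h/2}}.
\end{equation}
In particular, $O(m^2\log m)$ slots give dilution $m^{O(\log m)}$ for $n=\infty$.
\end{theorem}

Condition on the coins of the rounds before $j$, so that $V^{j-1}$ is deterministic. By Proposition~\ref{prop:escort}, $V^j$ has width $S_j=(16d^2S_{j-1}/\delta_j)^{1/2}$. Unrolling this recursion with $k=h-j$ gives
\begin{align*}
\log_2S_h&\le2^{-h}\log_2S_0+\sum_{k\ge0}\frac{\log_2(64d^2)+k}{2^{k+1}}\\
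&=2^{-h}\log_2S_0+\log_2(128d^2).
\end{align*}
Fix $t$ and $y$, and apply Proposition~\ref{prop:escort} to a member attaining $N_y(V^{j-1}_t)$. Except with probability $\delta_j$, we get $N_y(V^j_t)\ge N_y(V^{j-1}_t)/\lambda$. Since $\sum_j\delta_j<1/2$, the rule $V^h$ has distortion $2\lambda^h$. Now apply Proposition~\ref{prop:embed}(b). For the last claim, take $h=\lceil\log_2(26d^2)\rceil$ and $J=\lceil\log_2(2m)\rceil$. $\square$

\begin{theorem}[Optimal dilution without reports]
\label{thm:opt}
Let $m$ be sufficiently large, $m^3\le K\le\exp(m^{1/10})$, and $K^2\le n\le\infty$. All implied constants below are absolute.
\begin{enumerate}
\item[(a)] The optimal randomized dilution is
\[
\Dr=m^{\Theta(\log\min\{\log_Kn,\;m\})}.
\]
\item[(b)] If $m\to\infty$, $\log_Kn\to\infty$ and $\log n=m^{o(1)}$, then
\[
\Dr=m^{(1/2+o(1))\log_2\log_Kn}.
\]
\item[(c)] If $\log_Kn\le\sqrt m$, then $\Dd=m^{\Theta(\log_Kn)}$.
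\item[(d)] If $n=\infty$, then $2^{\Omega(m/\log K)}\le\Dd\le2^{O(m)}$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:lower} constructs the hard instances, and Section~\ref{sec:param} completes the proof by choosing their parameters.

\begin{corollary}[One-pass convex hulls]
\label{cor:hull}
Fix $C\ge3$. For unbounded streams in $\mathbb{R}^d$, the optimal distortion of a retention rule of width $d^C$ is $d^{\Theta(\log d)}$ with randomization and $\exp(d^{1-o(1)})$ without it.
\end{corollary}

The upper bounds are the rule $V^h$ and Proposition~\ref{prop:free}(a). The lower bounds follow from Theorem~\ref{thm:opt} through Proposition~\ref{prop:embed}(b). $\square$

\noindent\textbf{Remarks.}
\emph{(i) Streaming coresets.} Corollary~\ref{cor:hull} shows that convex-hull coresets such as those of~\cite{wy} cannot have both size and distortion polynomial in the dimension alone.
\emph{(ii) Evicted clients need not be contacted.} A linear relation among signatures stays true at all later steps. With $m$ more slots, the server can keep a spanning set of arrivals and record the coefficients of every past arrival in it. It then needs only the signatures of the buffered clients and the newcomer.

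\section{Worst-Case Evaluation}
\label{sec:lower}

The hard instance is a knockout tournament. Each group of clients has a hidden winner, which is revealed only after the server has had to compress the group. The server is left with a weaker substitute, and this happens again in every round.

\subsection{Setup}

\subsubsection{The tournament}
Fix integers $h,k,s\ge1$. For $j=1,\dots,h$, let $\mathcal{S}_j$ be a family of $n_j$ subsets of $[k]$, each of size $s$, any two of which share at most $a_j-1$ elements. Build a tree with its root at level $1$. A node at level $j\le h$ has one child $c$ for each set $S(c)\in\mathcal{S}_j$. The leaves, at level $h+1$, are the clients, and they arrive from left to right. Let $t_\nu$ be the step at which the last leaf below $\nu$ arrives.

Each inner node $\nu$ has a \emph{winner} $\omega(\nu)$ among its children. Put $\val_i(i)=1$ for a leaf $i$. If $i$ lies below the child $c$ of $\nu$, or equals it, put
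\begin{align}
Y_{\nu,e}(i)&=\val_c(i)\,\one\{e\in S(c)\},\qquad e\in[k],\notag\\
\val_\nu(i)&=\frac1s\sum_{e\in S(\omega(\nu))}Y_{\nu,e}(i).
\label{eq:val}
\end{align}
Both are zero for leaves not below $\nu$. Passing from $c$ to $\nu$ multiplies the value by $1$ if $c$ wins, and by at most $(a_j-1)/s$ otherwise, where $j$ is the level of $\nu$.

\subsubsection{Labels}
A target label $*$ and a background label $0$ are always active. Each inner node $\nu$ has $k$ labels $(\nu,e)$, which are active while the leaves below $\nu$ arrive. Thus $hk+2$ labels are active at each step. Set
\[
A_{i*}=\tfrac12\val_{\mathrm{root}}(i),\qquad A_{i,(\nu,e)}=\frac{Y_{\nu,e}(i)}{2hs}.
\]
These sum to at most $1$, and the background label takes the remainder. The leaf reached from the root by following winners has $A_{i*}=1/2$, so the final peak of the target is $1/2$.

\subsubsection{Label vectors}
Take orthonormal vectors $b_0$, $b_*$ and $b_{j,e}$ for $j\in[h]$, $e\in[k]$. Let $\sigma(\mathrm{root})=b_*$. For a child $c$ of a level-$j$ node, let $\sigma(c)=\sum_{e\in S(c)}b_{j,e}$. Define $g_0=b_0$, $g_*=b_0+2b_*$ and, for $\nu$ at level $j$,
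\[
g_{\nu,e}=b_0+2h\big(s\,b_{j,e}-\one\{e\in S(\omega(\nu))\}\,\sigma(\nu)\big).
\]
These vectors do not change with time. Ordered by level, the active ones are triangular in the orthonormal basis, so they are independent.

\subsection{Performance of an Arbitrary Server}

\begin{proposition}[Winners stay hidden]
\label{prop:hidden}
The signatures seen up to step $t$ depend only on the winners of nodes $\nu$ with $t_\nu<t$.
\end{proposition}

Fix $i\le t$. Let $\nu_1,\dots,\nu_j$ be the inner nodes above both $i$ and $t$, starting from the root, and let $c=\nu_{j+1}$ be the next node toward $i$. Either $c$ is a leaf or $t_c<t$. Apart from multiples of $b_0$, the target contributes $\val_{\nu_1}(i)\sigma(\nu_1)$ to $z_i(t)$. By~\eqref{eq:val}, the labels of $\nu_r$, for $r\le j$, contribute
\[
\val_{\nu_{r+1}}(i)\,\sigma(\nu_{r+1})-\val_{\nu_r}(i)\,\sigma(\nu_r).
\]
The sum telescopes, and we obtain
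\[
z_i(t)=\val_c(i)\,\sigma(c)+\Big(1-\sum_{l\text{ retired}}A_{il}\Big)b_0.
\]
The retired labels held by $i$ belong to nodes in the subtree of $c$. Both terms therefore depend only on winners in that subtree. $\square$

For a slot $\mu$, write $\mu(\nu)$ for its total weight on the leaves below $\nu$. Call a child $c$ of $\nu$ \emph{heavy} if some slot at the end of step $t_\nu$ has $\mu(c)>\mu(\nu)/s$. Each node has fewer than $Ks$ heavy children.

\begin{proposition}[Loss at every level]
\label{prop:loss}
Suppose $hk+2\le m$ and $n_1\cdots n_h\le n$. Let $\Gamma=\prod_{j=1}^h(a_j/s)$.
\begin{enumerate}
\item[(a)] If $n_j\ge Ks$ for all $j$, then $\Dd\ge1/\Gamma$.
\item[(b)] If $\sum_{j=1}^hKs\,n_1\cdots n_{j-1}/n_j<1/2$, then $\Dr\ge1/\Gamma$.
\end{enumerate}
\end{proposition}

Assume first that no winner is heavy. Let $\Gamma_j=\prod_{r=j}^h(a_r/s)$. We claim that for each node $\nu$ at level $j$, every slot $\mu$ from step $t_\nu$ onward satisfies
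\begin{equation}
\label{eq:claim}
\sum_i\mu_i\val_\nu(i)\le\Gamma_j\,\mu(\nu).
\end{equation}
This holds for leaves, with $\Gamma_{h+1}=1$. For an inner node at step $t_\nu$, the claim for its children bounds the left side by
\[
\Gamma_{j+1}\Big(\mu(\omega(\nu))+\frac{a_j-1}{s}\,\mu(\nu)\Big)\le\Gamma_j\,\mu(\nu).
\]
Later slots are nonnegative combinations of these slots and of arrivals not below $\nu$, so they inherit~\eqref{eq:claim}. This proves the claim. At the root and the final step, it gives $I_*\le\Gamma/2=\Gamma P_*$.

By Proposition~\ref{prop:hidden}, the heavy children of $\nu$ are determined by the server's coins and the winners of nodes $\nu'$ with $t_{\nu'}<t_\nu$. For (a), simulate the server and choose a non-heavy winner for each node, in order of $t_\nu$. For (b), choose all winners independently and uniformly. A winner at level $j$ is heavy with probability at most $Ks/n_j$, and that level has $n_1\cdots n_{j-1}$ nodes. With probability above $1/2$ no winner is heavy. By averaging, this holds over the server's coins alone for some fixed choice of winners. $\square$

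\subsection{Which Features Are Needed}

\subsubsection{Precision}
All frequencies above are multiples of $1/(2hs^h)$. Each client therefore needs only $2hs^h$ examples.

\subsubsection{Nonnegative weights}
If the slots hold single updates, \eqref{eq:claim} says that every buffered client has target frequency at most $\Gamma P_*$. Signed weights could reach influence $P_*/D$ only with $\ell_1$ norm at least $1/(D\Gamma)$.

\subsubsection{Retirement}
If arbitrary precision is allowed, Proposition~\ref{prop:loss} also holds for a fixed set of $m+3$ labels. Apply Proposition~\ref{prop:embed}(a) to the tournament, with $\eta\le1/4$, and let $y$ correspond to the final target column. Give client $i$ the target frequency $(\langle y,p_i\rangle+\eta)/2$. For each $j\in[d]$, add a label of frequency $1/(4d)+\zeta(p_i)_j$, with $\zeta>0$ so small that this lies in $[0,1/(2d)]$. A background label takes the rest.

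The columns of this frequency matrix span the same space as the all-ones vector and the coordinates of the $p_i$. Hence some independent label vectors make the signatures equal to $(1,p_i,0)$. A tournament server can compute these signatures and simulate any server for the new instance. When no winner is heavy, the new ratio of influence to peak is at most $\Gamma+4\eta$, and $\eta$ is arbitrary.

\section{Limitation}

Our signatures are exactly linear in the label frequencies, so the model excludes sampling noise and feature shift between clients. The guarantee concerns influence rather than test accuracy, and it assumes that the instance does not react to the server's coins. FedEscort bounds the number of stored updates, but its bookkeeping and arithmetic can be large. We report no experiments.

Superpolynomial dilution requires superpolynomially many arrivals, as Theorem~\ref{thm:opt} shows. It also requires changing labels or high precision: for fixed labels and short binary frequencies, the coresets of~\cite{wy} give polynomial bounds. We have not determined the constant in $m^{\Theta(\log m)}$, closed the factor $\log K$ in Theorem~\ref{thm:opt}(d), or matched the randomized lower bound with fewer than order $m^2\log m$ slots.

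\section{Conclusion}

Label reports and a full cache each allow a server to give every label a $1/m$ fraction of its peak share. With neither, the best fraction that a polynomial buffer can guarantee is $m^{-\Theta(\log m)}$, and reaching it requires randomization. FedEscort reaches it by keeping substitutes for a client from the moment that random samples stop representing it. The main remaining question is whether the same guarantee can be achieved with noisy signatures and little side memory.

\setcounter{section}{0}
\renewcommand{\thesection}{S-\Roman{section}}
\renewcommand{\thesectiondis}{S-\Roman{section}.}
\section*{Supplementary Material}

Section~\ref{sec:elim} proves Proposition~\ref{prop:free}. Section~\ref{sec:param} completes the proof of Theorem~\ref{thm:opt}.

\section{Retention Rules for Unbounded Streams}
\label{sec:elim}

\subsection{Online Elimination}
We maintain pivots $\pi_1,\dots,\pi_d\in\mathbb{R}^d$, initially zero. When $p_t$ arrives, we set a carry $v=p_t$ and run stages $j=1,\dots,d$. Before stage $j$, the first $j-1$ coordinates of $v$ and $\pi_j$ vanish. We also follow the coefficients of a vector written as $\sum_k\alpha_k\pi_k+\beta v$. The assignments within a stage are simultaneous.

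\textit{Keep.} If $|v_j|\le16|(\pi_j)_j|$, choose $|\kappa|\le16$ with $v_j=\kappa(\pi_j)_j$, and set
\[
v\leftarrow(v-\kappa\pi_j)/17,\qquad(\alpha_j,\beta)\leftarrow(\alpha_j+\kappa\beta,\ 17\beta).
\]

\textit{Swap.} Otherwise let $\kappa=(\pi_j)_j/v_j$, so that $|\kappa|<1/16$, and set
\begin{gather*}
(\pi_j,v)\leftarrow\big(v,\ (\pi_j-\kappa v)/17\big),\\
(\alpha_j,\beta)\leftarrow(\beta+\kappa\alpha_j,\ 17\alpha_j).
\end{gather*}

In both cases the represented vector is unchanged, and coordinate $j$ of the carry becomes zero. After stage $d$ the carry is zero, and we reset $\beta$ to $0$. Since $1+|\kappa|\le17$, all new pivots and carries lie in the symmetric convex hull of the old pivots and $p_t$. In particular they lie in $\ac([t])$.

\subsection{A Decreasing Potential}
Before stage $j$, or after the last stage with $j=d+1$, define
\[
\Psi=\sum_{k=1}^d8\cdot40^{d-k}\sqrt{|\alpha_k|}+40^{d-j+1}\sqrt{|\beta|}.
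\]
In units of $40^{d-j}\ge1$, the terms affected by stage $j$ start at $8\sqrt{|\alpha_j|}+40\sqrt{|\beta|}$. The square root is subadditive and $\sqrt{17}<5$, so these terms end at most at
\begin{align*}
8\sqrt{|\alpha_j|}+37\sqrt{|\beta|}&\quad\text{after a keep},\\
7\sqrt{|\alpha_j|}+8\sqrt{|\beta|}&\quad\text{after a swap}.
\end{align*}
Thus $\Psi$ falls by at least $\sqrt{|\beta|}$ in a keep and by at least $\sqrt{|\alpha_j|}$ in a swap. It does not rise between arrivals, since then $\beta=0$.

\subsection{Proof of Proposition~\ref{prop:free}(a)}
Represent $p_i$ on arrival by $\alpha=0$ and $\beta=1$, so that $\Psi=40^d$. At the end of this and every later step, $p_i=\sum_k\alpha_k\pi_k$ with $\sum_k|\alpha_k|\le\Psi^2\le1600^d$. For each pivot, retain at most $d$ arrivals whose symmetric convex hull contains it. By induction the new pivots lie in $\ac(V_{t-1}\cup\{t\})$, so these arrivals can be chosen from $V_{t-1}\cup\{t\}$. The rule has width $d^2$, and every $p_i$ with $i\le t$ lies in $1600^d\ac(V_t)$. $\square$

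\subsection{Proof of Proposition~\ref{prop:free}(b)}
Let $L=16\cdot1600^d$. Represent $Lp_i$ on arrival by $\alpha=0$ and $\beta=L$, so that $\Psi=40^d\sqrt L=L/4$. Follow the same updates, but round $\alpha_j$ toward zero to an integer after each stage. All coefficients then remain integers, and rounding does not increase $\Psi$.

Rounding is needed only in a keep with $\beta\ne0$ or a swap with $\alpha_j\ne0$. Such a stage lowers $\Psi$ by at least $1$. Each arrival is therefore rounded at most $L/4$ times over the whole stream. A rounding changes the represented vector by an element of $\ac([t])$, and these hulls increase with $t$. At the end of step $t$, the integer vector $\alpha(i)$ of arrival $i$ thus satisfies
\begin{equation}
\label{eq:shadow}
p_i-\frac1L\sum_k\alpha_k(i)\,\pi_k\in\tfrac14\ac([t]).
\end{equation}

Let $V_t$ contain the earliest arrival for each value of $\alpha(i)$ that occurs. The same update map is applied to all past arrivals, so equal vectors stay equal. Hence $V_t\subseteq V_{t-1}\cup\{t\}$. Since $|\alpha_k|\le\Psi^2\le L^2/16$, the width is at most $L^{2d}\le2^{26d^2}$. By~\eqref{eq:shadow}, every $p_i$ differs from a retained point by an element of $\frac12\ac([t])$. Therefore $N_y(V_t)\ge\frac12N_y([t])$ for all $y$. $\square$

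\section{Proof of Theorem~\ref{thm:opt}}
\label{sec:param}

We use the polynomial designs of Nisan and Wigderson~\cite{nw}. For a prime $q$ and $1\le a\le q$, the graphs of the polynomials over $\mathbb{F}_q$ of degree less than $a$ are $q^a$ sets of size $s=q$ in a ground set of size $k=q^2$. Any two share at most $a-1$ elements. The primes chosen below exist by Bertrand's postulate.

\subsection{Randomized Upper Bounds}
In Theorem~\ref{thm:alg}, take $J=\lceil\log_2(2m)\rceil$ and
\[
h=\big\lceil\log_2\min\{\log_Kn,\,26d^2\}\big\rceil+2.
\]
Then $S_0^{2^{-h}}\le K^{1/4}$. Since $m\le K^{1/3}$, the algorithm uses $O(K^{11/12}\log K)$ slots, which is at most $K$ for large $m$. Its dilution $4m(2d)^{h/2}$ gives the upper bounds in (a) and (b).

\subsection{Randomized Lower Bounds}
Take
\[
h=\big\lfloor\log_2\min\{\log_Kn,\,m^{1/10}\}\big\rfloor-1.
\]
If $h<1$, the bound $\Dr\ge m$ suffices. Otherwise choose a prime $q$ between $\frac12\sqrt{(m-2)/h}$ and $\sqrt{(m-2)/h}$. Then $hq^2+2\le m$ and $q=m^{1/2-o(1)}$. Put
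\[
a=\lceil\log_qK\rceil+2,\qquad a_j=2^{j-1}a,\qquad n_j=q^{a_j}.
\]
For large $m$ we have $2^ha\le2m^{1/5}\le q$, so the designs exist. Since $q^a\le Kq^3\le K^2$, the number of arrivals is $q^{a(2^h-1)}\le K^{2^{h+1}}\le n$. Also $n_1\cdots n_{j-1}/n_j=q^{-a}$ for every $j$. The sum in Proposition~\ref{prop:loss}(b) is therefore $hKq^{1-a}\le h/q<1/2$, and
\[
\Dr\ge\Big(\frac{q}{2^ha}\Big)^h\ge m^{h/4}.
\]
This proves the lower bound in (a). Under the assumptions of (b), $2^ha=m^{o(1)}$ and $h=\log_2\log_Kn-O(1)$. The middle expression is then $m^{(1/2-o(1))\log_2\log_Kn}$.

\subsection{Deterministic Upper Bounds}
For (d), combine Propositions~\ref{prop:free}(a) and~\ref{prop:embed}(b). For (c), use merge-and-reduce with $Q=\lceil K^{1/3}\rceil$. Each arrival is a block of level $0$. Whenever $Q$ blocks have the same level, replace them by a core of their union, one level higher. No level exceeds $h=\lfloor\log_Qn\rfloor\le3\log_Kn\le3\sqrt m$. The rule has width $2dQ(h+1)=O(K^{5/6})$ and distortion $\lambda^h$. Proposition~\ref{prop:embed}(b) gives $\Dd\le2m\lambda^h$.

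\subsection{Deterministic Lower Bounds}
For (c), choose a prime $q\in[m^{1/5},2m^{1/5}]$. Take $h=\lfloor\frac12\log_Kn\rfloor$ and, at every level, the design with $a=\lceil\log_qK\rceil+1$. Then $Kq\le q^a\le K^2$, so there are at most $n$ arrivals. For large $m$ we have $hq^2+2\le m$ and $q/a\ge m^{1/11}$. Proposition~\ref{prop:loss}(a) gives $\Dd\ge m^{h/11}$.

For (d), let $s=2\lceil\log_2K\rceil$. At most $2^s16^{s/2}=8^s$ words in $[16]^s$ agree with a given word in $s/2$ or more places. Greedy selection thus yields $2^s\ge Ks$ words, any two of which agree in at most $s/2-1$ places. Use their graphs at every level, so that $k=16s$ and $a_j=s/2$. With $h=\lfloor(m-2)/(16s)\rfloor$, Proposition~\ref{prop:loss}(a) gives $\Dd\ge2^h=2^{\Omega(m/\log K)}$. $\blacksquare$

\begin{thebibliography}{00}

\bibitem{fedraw} P.~Bajpai, D.~Saxena, P.~Lalanda, and G.~Vega, ``FedRAW: Preserving rare-label influence in asynchronous federated learning,'' arXiv:2609.07192, 2026.

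\bibitem{ca2fl} Y.~Wang, Y.~Cao, J.~Wu, R.~Chen, and J.~Chen, ``Tackling the data heterogeneity in asynchronous federated learning with cached update calibration,'' in \textit{Proc.\ ICLR}, 2024.

\bibitem{fedbuff} J.~Nguyen et al., ``Federated learning with buffered asynchronous aggregation,'' in \textit{Proc.\ AISTATS}, 2022.

\bibitem{fedfa} H.~Xu et al., ``FedFa: A fully asynchronous training paradigm for federated learning,'' in \textit{Proc.\ IJCAI}, 2024.

\bibitem{fedpals} E.~Listo Zec, A.~Breitholtz, and F.~D.~Johansson, ``Overcoming label shift with target-aware federated learning,'' arXiv:2411.03799, 2024.

\bibitem{fedsteer} H.~Zhang, C.~Figueiredo Pereira, M.~Siew, X.~Liu, C.~Joe-Wong, and R.~El-Azouzi, ``FedSteer: Taming extreme gradient staleness in federated learning with corrective projections and caching,'' arXiv:2606.10124, 2026.

\bibitem{ak} B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \textit{J.\ Comput.\ Syst.\ Sci.}, vol.~74, 2008.

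\bibitem{hk} E.~Hazan and Z.~Karnin, ``Volumetric spanners: An efficient exploration basis for learning,'' \textit{J.\ Mach.\ Learn.\ Res.}, vol.~17, 2016.

\bibitem{bmv} A.~Bhaskara, S.~Mahabadi, and A.~Vakilian, ``Tight bounds for volumetric spanners and applications,'' in \textit{Proc.\ NeurIPS}, 2023.

\bibitem{imor} P.~Indyk, S.~Mahabadi, S.~Oveis Gharan, and A.~Rezaei, ``Composable core-sets for determinant maximization problems via spectral spanners,'' in \textit{Proc.\ SODA}, 2020.

\bibitem{bs} J.~L.~Bentley and J.~B.~Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \textit{J.\ Algorithms}, vol.~1, 1980.

\bibitem{ahv} P.~K.~Agarwal, S.~Har-Peled, and K.~R.~Varadarajan, ``Approximating extent measures of points,'' \textit{J.\ ACM}, vol.~51, 2004.

\bibitem{chan} T.~M.~Chan, ``Faster core-set constructions and data-stream algorithms in fixed dimensions,'' \textit{Comput.\ Geom.}, vol.~35, 2006.

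\bibitem{wy} D.~P.~Woodruff and T.~Yasuda, ``High-dimensional geometric streaming in polynomial space,'' in \textit{Proc.\ FOCS}, 2022.

\bibitem{mmo} Y.~Makarychev, N.~S.~Manoj, and M.~Ovsiankin, ``Near-optimal streaming ellipsoidal rounding for general convex polytopes,'' in \textit{Proc.\ STOC}, 2024.

\bibitem{cwz} V.~Cohen-Addad, D.~P.~Woodruff, and S.~Zhou, ``Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space,'' in \textit{Proc.\ FOCS}, 2023.

\bibitem{as} P.~K.~Agarwal and R.~Sharathkumar, ``Streaming algorithms for extent problems in high dimensions,'' in \textit{Proc.\ SODA}, 2010.

\bibitem{clarkson} K.~L.~Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \textit{J.\ ACM}, vol.~42, 1995.

\bibitem{gw} B.~G\"artner and E.~Welzl, ``A simple sampling lemma: Analysis and applications in geometric optimization,'' \textit{Discrete Comput.\ Geom.}, vol.~25, 2001.

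\bibitem{nw} N.~Nisan and A.~Wigderson, ``Hardness vs randomness,'' \textit{J.\ Comput.\ Syst.\ Sci.}, vol.~49, 1994.

\end{thebibliography}
\end{document}
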